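\documentclass{amsart}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Real}{\mathbb{R}}
\DeclareMathOperator{\Arg}{Arg}

\begin{document}

\title[Short proofs for networks of class I neurons]
{Short proofs of Katriel's synchronization theorems for networks of
class I neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give short proofs of Katriel's theorems on regular irreducible
networks of identical class I neurons coupled by a smooth positive
pulse. For non-excitable neurons, nonzero coupling and a symmetric
pulse with positive slope on $(0,\pi)$, the synchronized oscillation
is unstable whenever it exists. For excitatory coupling and
sufficiently many inputs per neuron, its stability is decided by the
slope of the pulse at the firing phase or, if that slope is zero, by a
principal value integral, provided the latter is nonzero. All three
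results are read off from one formula for the Floquet exponents.
\end{abstract}

\maketitle

\section{introduction}

Hoppensteadt and Izhikevich \cite{hibook,iz} reduced weakly connected
networks of class I neurons to a phase model built from the two
$2\pi$-periodic functions
\begin{align}
h(r;\alpha)&=(1-\cos\alpha)+(1+\cos\alpha)r,\label{defh}\\
w(s;\alpha)&=2\arctan\Big(\tan\frac{\alpha}{2}+s\Big)-\alpha
\qquad(|\alpha|<\pi).\label{defw}
\end{align}
The first governs an isolated neuron, which is excitable for $r<0$ and
oscillates for $r>0$. The second gives the effect of an incoming
pulse, excitatory for $s>0$ and inhibitory for $s<0$. A neuron emits a
$\delta$-pulse as its phase crosses $\pi$. Izhikevich \cite{iz}
showed, following \cite{ermentrout,hansel}, that such networks
desynchronize.

Katriel \cite{kat} asked what happens when the pulse is a smooth
function $P$. This leads to the system
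\begin{equation}\label{net}
\theta_i'=h(\theta_i)+w(\theta_i)\sum_{j=1}^n c_{ij}P(\theta_j),
\qquad 1\leq i\leq n.
\end{equation}
We call (\ref{net}) the {\bf canonical network} when $h=h(r;\cdot)$
and $w=w(s;\cdot)$. The following assumptions are in force throughout.
\begin{itemize}
\item The functions $h,w,P$ are smooth and $2\pi$-periodic, and $P>0$.
\item There are $n\geq2$ neurons, and $C=(c_{ij})$ is nonnegative and
{\bf irreducible}: every nonempty proper set $S$ of indices has
$c_{ij}>0$ for some $i\in S$, $j\notin S$.
\item The network is {\bf $k$-regular}: all rows of $C$ have the same
sum $k$, which is then positive.
\end{itemize}
If all $c_{ij}$ are $0$ or $1$, as in the main results of \cite{kat},
then $k$ counts the inputs to a neuron.

A {\bf synchronized oscillation} is a solution
$\theta_1=\dots=\theta_n=\overline\theta$ with
$\overline\theta(t+T)=\overline\theta(t)+2\pi$ for all $t$ and some
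$T>0$. One of its Floquet multipliers is $1$. It is {\bf stable} if
the other $n-1$ lie in the open unit disc, and {\bf unstable} if one
of them lies outside the closed unit disc.

Katriel determined the stability for symmetric pulses, and for large
$k$ in the two cases $P'(\pi)\neq0$ and $P'(\pi)=0$. We prove all of
these results, both for the canonical network and for general $h$ and
$w$. Our statements are numbered like their counterparts in \cite{kat},
which contains the only earlier proofs known to us. (For later work on
the role of pulse shape in mean-field networks, see \cite{pietras}.)

In each case the problem is to find the sign of an integral $\chi$,
and our method is to subtract logarithmic derivatives of periodic
functions, which integrate to zero. Subtracting $P'/P$ gives formula
(\ref{main}) below. This step occurs in \cite[section 5]{kat}, in other
notation, as a partial fraction decomposition. We make it once, at the
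outset. The symmetric case then takes one line, and the case
$P'(\pi)\neq0$ follows from Fatou's lemma, with no rescaling and
without the hypothesis $w''(\pi)>0$ used in \cite{kat}. The main
saving is in the case $P'(\pi)=0$, which is treated in \cite{kat} by
folding a singular integral about $\pi$ and estimating the
cancellation between its two halves. We instead subtract a multiple of
a second logarithmic derivative, that of the phase velocity. This
removes the singularity and leaves a uniformly bounded integrand.

Sections \ref{ex} and \ref{st} settle existence and derive
(\ref{main}). Section \ref{de} applies the formula to symmetric
pulses, and section \ref{sdm} to large $k$. No result of \cite{kat} or
\cite{katstab} is assumed. Apart from basic analysis we use only the
Perron--Frobenius theorem.

\section{existence of the synchronized state}
\label{ex}

Put
$$u=wP,\qquad v=h+ku.$$
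When all phases are equal, (\ref{net}) becomes
$\overline\theta'=v(\overline\theta)$. A solution of this equation
cannot cross a zero of $v$. Hence a synchronized oscillation exists if
and only if $v>0$ everywhere, and it is then unique up to a shift of
time.

For large $k$ we shall work under the hypothesis
\begin{equation}\label{exc}
h(\pi)>0,\qquad w(\pi)=0,\qquad w>0\ \text{ on }(-\pi,\pi).
\end{equation}
Then $u\geq0$, $h$ is positive near $\pi$, and $u$ is bounded away from
zero on the rest of the circle. So there are $k_0,\delta>0$ with
$h+k_0u\geq\delta$, and therefore
\begin{equation}\label{low}
v\geq\delta+\tfrac12ku>0\qquad\text{for all }k\geq2k_0.
\end{equation}

The properties of the canonical response are visible in the formula
\begin{equation}\label{arg}
w(s;\alpha)=2\Arg z,\qquad z=2+s\sin\alpha+is(1+\cos\alpha),
\end{equation}
where $\Arg$ is the principal argument. Indeed, if $|\alpha|<\pi$ and
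$\tau=\tan(\alpha/2)$, then
$$\frac z2=\frac{1+i(\tau+s)}{1+i\tau},$$
and this has principal argument $\arctan(\tau+s)-\arctan\tau$. The
imaginary part of $z$ vanishes only if $s=0$ or $\cos\alpha=-1$, and
then $z=2$. Thus $w(s;\alpha)$ is smooth in both variables, vanishes
for $s=0$, and has the sign of $s$ for $|\alpha|<\pi$. Moreover, for
small $x$,
$$w(s;\pi+x)=2\arctan\frac{s(1-\cos x)}{2-s\sin x}
=\frac s2x^2+O(x^3).$$
Since $h(r;\pi)=2$, {\it the canonical network with $s>0$ satisfies
{\rm(\ref{exc})} and has $w''(\pi)=s>0$.}

\begin{theorem}\label{exist}
The canonical network has a synchronized oscillation in each of the
following cases:

\noindent (i) $r\geq0$ and $s>0$;

\noindent (ii) $r$ and $s>0$ are fixed and $k$ is large enough;

\noindent (iii) $r>0$ and $k$ are fixed and $|s|$ is small enough.

\noindent It has none if $r+kP(0)\arctan s\leq0$.
\end{theorem}

In case (i), $h$ and $u$ are nonnegative and have no common zero. Case
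(ii) is (\ref{low}). In case (iii), $h>0$ and $u\to0$ uniformly as
$s\to0$. The last assertion holds because $v(0)=2r+2kP(0)\arctan s$.

\section{stability of the synchronized state}
\label{st}

The following criterion is a special case of
\cite[theorem 8]{katstab}, where an earlier version is credited to
Goel and Ermentrout \cite{goel}. We state it in the form that we shall
use, and include the proof.

\begin{theorem}\label{stability}
Suppose that $v>0$, and define $\chi$ by
\begin{equation}\label{main}
k\chi=\int_{-\pi}^{\pi}\frac{q}{v}\,d\theta,
\qquad\text{where}\quad q=-\frac{hP'}{P}.
\end{equation}
The synchronized oscillation of (\ref{net}) is stable if $\chi>0$ and
unstable if $\chi<0$.
\end{theorem}

To see this, set $L=kI-C$. The linearization of (\ref{net}) along the
synchronized oscillation is
$$\xi'=(h'+kw'P)\xi+wP'C\xi=v'\xi-wP'L\xi,$$
with coefficients evaluated at $\overline\theta(t)$. The $T$-periodic
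substitution $\xi=v(\overline\theta)y$ turns this into $y'=-wP'Ly$.
The monodromy matrix is therefore $e^{-\kappa L}$, where
$$\kappa=\int_0^T(wP')(\overline\theta(t))\,dt
=\int_{-\pi}^{\pi}\frac{wP'}{v}\,d\theta.$$
As $kwP=v-h$, we have
$$\frac{kwP'}{v}=\frac{P'}{P}+\frac qv,$$
and $P'/P=(\log P)'$ integrates to zero over a period. So
$\kappa=\chi$.

By the Perron--Frobenius theorem \cite[chapter 8]{hj}, the spectral
radius of an irreducible nonnegative matrix is an algebraically simple
eigenvalue. For $C$ the spectral radius is the common row sum $k$. The
other $n-1$ eigenvalues thus satisfy $|\lambda|\leq k$ and
$\lambda\neq k$, so that $\operatorname{Re}(k-\lambda)>0$. The
corresponding multipliers $e^{-\chi(k-\lambda)}$ lie inside the unit
circle if $\chi>0$ and outside it if $\chi<0$. This proves theorem
\ref{stability}.

\section{the case of an even pulse}
\label{de}

In this section the pulse satisfies
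\begin{equation}\label{sym}
P\text{ is even},\qquad P'>0\ \text{ on }(0,\pi).
\end{equation}
For a $2\pi$-periodic function, being even is the same as being
symmetric about the firing phase $\pi$.

\begin{theorem}\label{sd}
Consider the canonical network with $r\geq0$, and assume (\ref{sym}).

\noindent (i) For $s>0$ there is a synchronized oscillation, and it is
unstable.

\noindent (ii) For $s<0$ the synchronized oscillation is unstable
whenever it exists.
\end{theorem}

In (ii), both existence and non-existence occur, by theorem
\ref{exist}. The version for general $h$ and $w$ reads as follows.

\begin{theorem}\label{gds}
Assume (\ref{sym}), let $h$ be even, and suppose that
$$h(\alpha)>0\quad\text{and}\quad w(-\alpha)>w(\alpha)
\qquad\text{for }0<\alpha<\pi.$$
Then any synchronized oscillation of (\ref{net}) is unstable.
\end{theorem}

For $r\geq0$ the function $h(r;\cdot)$ is even and is positive on
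$(0,\pi)$. Hence theorem \ref{sd} follows from theorems \ref{exist}(i)
and \ref{gds} and the next lemma.

\begin{lemma}\label{wl}
For $s\neq0$ and $0<\alpha<\pi$ we have $w(s;-\alpha)>w(s;\alpha)$.
\end{lemma}

Indeed, (\ref{arg}) gives
$$\cot\frac{w(s;\pm\alpha)}{2}
=\frac{2}{s(1+\cos\alpha)}\pm\tan\frac\alpha2.$$
The two angles $w(s;\pm\alpha)/2$ lie both in $(0,\pi)$ or both in
$(-\pi,0)$, and the cotangent decreases on each of these intervals.
The lemma follows.

\vspace{0.3cm}
For theorem \ref{gds} we pair $\theta$ with $-\theta$, as in
\cite{kat}, but do so in (\ref{main}). The function $q$ is odd. On
$(0,\pi)$ it is negative, and $0<v(\theta)<v(-\theta)$ there because
$h$ and $P$ are even. Hence
$$k\chi=\int_0^\pi q(\theta)
\Big(\frac1{v(\theta)}-\frac1{v(-\theta)}\Big)d\theta<0,$$
and theorem \ref{stability} completes the proof.

\section{the case of many inputs}
\label{sdm}

We now fix $h,w,P$ and let $k$ grow. Since $\chi$ depends on the
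network only through $k$, the meaning of `large $k$' below depends
only on $h,w,P$, and not on $n$ or on the pattern of connections. In
the canonical network we take $s>0$, since for $s<0$ and large $k$
theorem \ref{exist} rules out a synchronized oscillation.

\begin{theorem}\label{lk}
Let $r\in\Real$, $s>0$ and $P'(\pi)\neq0$. For large $k$ the canonical
network has a synchronized oscillation, which is stable if $P'(\pi)<0$
and unstable if $P'(\pi)>0$.
\end{theorem}

When $P'(\pi)=0$, the deciding quantity is the principal value
\begin{equation}\label{defmu}
\mu=\lim_{\gamma\to0+}\int_{-\pi+\gamma}^{\pi-\gamma}
\frac hw\Big(\frac1P\Big)'d\theta
=\lim_{\gamma\to0+}\int_{-\pi+\gamma}^{\pi-\gamma}\frac qu\,d\theta.
\end{equation}

\begin{theorem}\label{lk1}
Let $r\in\Real$, $s>0$ and $P'(\pi)=0$. Then, for the canonical
network, the limit $\mu$ exists and is finite. For large $k$ there is
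a synchronized oscillation, which is stable if $\mu>0$ and unstable if
$\mu<0$.
\end{theorem}

We saw in section \ref{ex} that the canonical network with $s>0$
satisfies (\ref{exc}) and $w''(\pi)>0$. So these two theorems are
special cases of the next two.

\begin{theorem}\label{nm}
Assume (\ref{exc}) and $P'(\pi)\neq0$. For large $k$, (\ref{net}) has
a synchronized oscillation, which is stable if $P'(\pi)<0$ and
unstable if $P'(\pi)>0$.
\end{theorem}

\begin{theorem}\label{gent}
Assume (\ref{exc}), $w''(\pi)>0$ and $P'(\pi)=0$. Then the limit $\mu$
exists and is finite, and $k^2\chi\to\mu$ as $k\to\infty$. For large
$k$, (\ref{net}) has a synchronized oscillation, which is stable if
$\mu>0$ and unstable if $\mu<0$.
\end{theorem}

In both theorems existence is given by (\ref{low}), so by theorem
\ref{stability} only the sign of
$$k^2\chi=\int_0^{2\pi}\frac{kq}{v}\,d\theta$$
is at issue. The only zero of $u$ in $[0,2\pi]$ is $\pi$. By
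(\ref{low}) and the definition of $v$ we have, for $k\geq2k_0$,
\begin{equation}\label{bounds}
0<\frac1v\leq\frac1\delta,\qquad 0\leq\frac{ku}{v}\leq2,
\qquad\text{and}\qquad
\lim_{k\to\infty}\frac kv=\frac1u\quad(\theta\neq\pi).
\end{equation}

\vspace{0.3cm}
We first prove theorem \ref{nm}. Here $q(\pi)$ is nonzero and has the
sign of $-P'(\pi)$. Choose an open interval $U\subset[0,2\pi]$ around
$\pi$ on which $|q|\geq|q(\pi)|/2$; then $q$ has constant sign on $U$.
Outside $U$ the integrand is bounded independently of $k$, since
$|kq/v|\leq2|q|/u$. On $U$, Fatou's lemma gives
$$\liminf_{k\to\infty}\int_U\frac{k|q|}{v}\,d\theta
\geq\int_U\frac{|q|}{u}\,d\theta=\infty,$$
because $u=O(|\theta-\pi|)$. So for large $k$, $\chi$ has the sign of
$-P'(\pi)$, as claimed.

\vspace{0.3cm}
Finally we prove theorem \ref{gent}. Now $q(\pi)=0$. Also $w'(\pi)=0$,
as $\pi$ is a minimum of $w$, so that $u(\pi)=u'(\pi)=0<u''(\pi)$.
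With $b=q'(\pi)/u''(\pi)$, the function $q-bu'$ and its derivative
both vanish at $\pi$. By Taylor's theorem we can therefore write
\begin{equation}\label{split}
q=bu'+\rho u,\qquad\text{with $\rho$ bounded and $2\pi$-periodic}.
\end{equation}
Multiply by $k/v$ and use $ku'=v'-h'$:
$$\frac{kq}{v}=b\,\frac{v'}{v}+\Big(\rho\,\frac{ku}{v}-\frac{bh'}{v}\Big).$$
The term $bv'/v$ integrates to zero over a period. By (\ref{bounds}),
the term in parentheses is bounded by $2|\rho|+|bh'|/\delta$ and tends
to $\rho$ for $\theta\neq\pi$. Dominated convergence yields
$$\lim_{k\to\infty}k^2\chi=\int_{-\pi}^{\pi}\rho\,d\theta.$$
To identify this limit, divide (\ref{split}) by $u$ and integrate:
$$\int_{-\pi+\gamma}^{\pi-\gamma}\frac qu\,d\theta
=b\log\frac{u(\pi-\gamma)}{u(\pi+\gamma)}
+\int_{-\pi+\gamma}^{\pi-\gamma}\rho\,d\theta.$$
As $\gamma\to0+$ the logarithm tends to $0$, since
$u(\pi\pm\gamma)\sim\frac12u''(\pi)\gamma^2$. Thus $\mu$ exists and
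equals $\int_{-\pi}^{\pi}\rho\,d\theta$, and theorem \ref{gent} is
proved.

\end{document}
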